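# The Complexity of Strategic Litigation When Precedent Can Be Overturned

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strategic litigator* chooses cases for the precedent they will create. In the model of Dutz, Shao, Blum and Cohen, a lower court trains a support vector machine on the rulings of a high court. They show that in any fixed dimension, the best selection from a finite pool of cases can be found in polynomial time. They also let the high court overturn precedent, but for support vector machines they analyze this only when every conceivable case is available. Does efficient case selection survive overturning? Can the litigator plan its cases in advance?

We show that with overturning, selection from a finite pool is PSPACE-complete already in the plane. It is PSPACE-hard to distinguish instances where the litigator can guarantee error zero from instances where it cannot beat a constant classifier, even if it cares about only two future cases. The dimension is optimal, since the problem is polynomial on the line. On some planar instances an adaptive litigator guarantees error zero, while every fixed sequence of cases can be held to error at least $1/2$. Finally, deciding whether a goal function can be induced exactly is PSPACE-complete in three dimensions.

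## 1 Introduction

A campaign against an old line of decisions rarely wants all of them gone. Some stand in its way, while others supply arguments that the present court would not endorse if asked afresh. A case brought too early may let the court discard the wrong one. The litigator must therefore decide which cases to bring, in what order, and how to react to each ruling.

Dutz, Shao, Blum and Cohen [1] give a model in which these questions are precise. For a lower court that uses a support vector machine (SVM) in $\mathbb R^d$, they prove two positive results that concern us.

- Without overturning, the best selection from a finite pool $P$ is found by trying $O(|P|^{d+1})$ subsets [1, Section 5.3].
- With overturning, a litigator who may bring any point of $\mathbb R^d$ needs at most $2d+1$ cases to induce a goal that meets their achievability conditions [1, Section 6.2].

They also note that their algorithm for one-dimensional nearest neighbor handles overturning with a minor change. One might hope for the same with SVM, since a planar SVM depends on only three points.

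We show that no such extension exists unless $\mathrm P=\mathrm{PSPACE}$. Minimizing the litigator's error is PSPACE-complete for every $d\ge2$, with a gap of $0$ versus $1/2$ (Theorem 1). The same instances separate adaptive litigation from planning in advance, with no complexity assumption (Corollary 5). Exact achievability is PSPACE-complete for every $d\ge3$ (Theorem 6).

On the other side, both problems are polynomial for $d=1$. Achievability is also polynomial in arbitrary dimension if the litigator has no outdated precedent to protect (Theorem 7). We describe the model first and turn to earlier work in Section 3.

## 2 Setting

### 2.1 Abstract Model of the Legal System

We use the linear separator setting of [1], with the overturning rule from Section 6 of that paper.

**Cases.** A case is a point $x\in\mathbb R^d$. A separator $(w,b)$ labels it positive if $w\cdot x+b\ge0$. The separator *satisfies* a labeled point $(x,y)$ if $y(w\cdot x+b)>0$. A finite labeled set is *consistent* if some separator satisfies all its points. This is ordinary linear separability.

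**The courts.** The high court labels cases by a separator $f^*$. The initial precedent $S_h$ is consistent, but it may contain points whose labels disagree with $f^*$. We call these points *stale*.

When a case $x$ is brought, $(x,f^*(x))$ joins the precedent. If the result is inconsistent, the high court removes an inclusion-minimal set of stale points that restores consistency. Points that have not been removed are *in force*.

The lower court applies the maximum-margin separator of the points in force. We assume that both labels occur among the non-stale points of $S_h$, so this separator is always defined.

**The litigator.** The litigator has a linear goal function $g$ and a finite pool $P$. It brings cases one at a time, sees what is removed, and decides when to stop. As in [1], it does not know which minimal set the court will pick. We therefore say that it can *force* an outcome if it has a strategy that obtains the outcome for all choices of the court.

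We use two consequences of minimality throughout. First, the court can keep any set of stale points in force that is consistent with the non-stale points, by extending it to a maximal such set. Second, the court cannot remove a point that is consistent with everything it keeps.

### 2.2 Two Case Selection Problems

1. **Zero Error.** Given a finitely supported distribution $\mathcal D$, can the litigator force a lower court rule $f$ with $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]=0$?
2. **Achievability.** Can the litigator force $f=g$?

All inputs are rational. Both problems lie in PSPACE, even when $d$ is part of the input, and so does the version of the first with any other error threshold. Indeed, play lasts at most $|P|$ steps, linear programming checks whether a removal is legal, and the SVM is computable in polynomial time [9]. Alternating polynomial time equals PSPACE [10].

**Example.** Let $f^*$ be positive when $x_1\le-9$. The precedent has a positive point $(-10,0)$, a negative point $(2,0)$, and stale positive points $A=(0,0)$ and $B=(0,4)$. The pool is $\{(-2,0),(-2,2)\}$. Bringing $(-2,0)$ first removes $A$, and $B$ survives both cases. Bringing $(-2,2)$ first lets the court remove $B$ instead.

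## 3 Related Work

The closest work is [1], which supplies the model and the positive results above. We know of no earlier hardness result for that model.

Case selection resembles teaching [2], particularly teaching a known linear learner [3], and clean-label poisoning [4]. In those settings a new example does not cause old ones to be deleted. Ding, Yang and Huang [5] prove NP-hardness of deleting outliers to maximize an SVM's margin. Their reduction uses a dimension that grows with the input.

Keeping a maximal consistent subset after each new fact is also a standard form of belief revision. Eiter and Gottlob [6] show that nested counterfactual queries with negation, which describe sequences of revisions, are PSPACE-complete. Maubert, Pinchinat and Schwarzentruber [7] prove PSPACE-completeness for games of public announcements. These are conceptual precedents for our result, but they have arbitrarily many propositional variables in which to store an assignment. Our constraints are linear inequalities in two unknowns, and the court has only polynomially many responses at each step. The main task is to store and retrieve an assignment under this restriction.

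We use two standard geometric devices, point–line duality and tangents to a parabola. We reduce from the truth of quantified Boolean formulas with a CNF matrix, which is PSPACE-complete [8].

## 4 Strategic litigation in two dimensions

**Theorem 1.** *For every $d\ge2$, Zero Error is PSPACE-complete. Moreover, it is PSPACE-hard to distinguish the following two situations, even when $\mathcal D$ is uniform on two points to which $g$ gives opposite labels:*

- *the litigator can force error $0$;*
- *the high court can keep the error at least $1/2$ at all times.*

Appending zero coordinates affects neither consistency nor the SVM, so we take $d=2$. Fix a formula $\Phi=Q_1z_1\cdots Q_nz_n\,\varphi$, where $n\ge1$ and $\varphi$ is a CNF with at least two clauses, all nonempty.

The idea is to represent each literal by a stale precedent, called a *record*, that the litigator would like to preserve. Setting a variable lets the court remove the record of the false literal. At the end, the court chooses a clause and the litigator chooses a literal in it. The SVM then reveals whether that literal's record survived. Other stale points, called *guards*, let the court punish any departure from this order of play.

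### 4.1 Building the instance

**Rounds and menus.** There are $n+1$ rounds. Each has *options*, numbered $i=1,2,\dots$, which are divided into at least two consecutive blocks called *menus*.

- In round $r\le n$, option 1 means "$z_r$ is false" and option 2 means "$z_r$ is true". If $Q_r=\forall$, the menus are $\{1\}$ and $\{2\}$. If $Q_r=\exists$, they are $\{1,2\}$ and $\{3\}$, where option 3 is a dummy.
- Round $n+1$ has one menu for each clause, with one option $h$ for each literal $\ell_h$ of that clause.

Number all the menus $j=1,\dots,m$ in order. Let $k$ be the largest number of options in a round, and put
$$F=8k,\qquad N=(n+1)F,\qquad T=2(n+2)F,\qquad \delta=T^{-2},\qquad \epsilon=T^{-4}.$$
Then $T\ge96$, $F\le T/6$, $N=T/2-F$ and $m+1\le T/16$.

**Separators as points.** The precedent contains two non-stale *walls*, $((0,\epsilon),+)$ and $((0,-2T),-)$. Any separator satisfying both has $w_2>0$. We scale it so that $w=(t,1)$ and identify it with the pair $(t,b)$. The walls then say $-\epsilon<b<2T$. We call such a value of $b$ a *position*.

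For a line $p(b)=\lambda+\sigma b$ with $\sigma\ne0$, the point $x=(-1/\sigma,\lambda/\sigma)$ has $w\cdot x+b=(p(b)-t)/\sigma$. According to its label, this point imposes either $t>p(b)$ or $t<p(b)$. We describe cases and guards by their lines. Apart from the walls, the instance consists of the following objects.

| Object | Status | Constraint |
|---|---|---|
| the *key* $((0,-1),-)$ | stale | $b<1$ |
| *record* $\tau\in\{1,\dots,N\}$ | stale | $b>L_\tau(t)$ |
| a *guard* with line $c$ | stale | $t<c(b)$ |
| a *case* with line $p$ | in the pool | $t>p(b)$, once brought |

Record $\tau$ is the positive point $(-2\epsilon\tau/T^2,\ \epsilon\tau^2/T^2)$, so
$$L_\tau(t)=\frac{\epsilon}{T^2}\left(t^2-(t-\tau)^2\right).$$
For every real $\tau\in(0,N]$, the function $L_\tau$ is affine with slope in $(0,\epsilon/T)$, and
$$L_\tau(t)>-\epsilon/4\ \text{ for }t\ge0,\qquad L_\tau(t)<\epsilon\ \text{ for }t\le T+1.\tag{1}$$
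For $t\ge T$, the value $L_\tau(t)$ is positive and strictly increasing in $\tau$.

**The cases.** For $1\le r\le n+2$ there is an *opener* $o_r(b)=rF(1+b)$. Option $i$ of round $r$ is the case
$$h(b)=o_{r+1}(b)+2i(b-1)+\xi_h b .$$
We set $\xi_h=0$ in rounds $r\le n$. For the last round, the numbers $\xi_h\in(0,1)$ will be chosen later.

The *height* of a case is its intercept. This is $rF$ for $o_r$ and $\lambda_h=(r+1)F-2i$ for $h$. The heights are distinct even integers, and those of the options of round $r$ lie strictly between those of $o_r$ and $o_{r+1}$.

For a literal $\ell$, let $\tau(\ell)\le N$ be the height of the option that makes $\ell$ false. Record $\tau(\ell)$ represents $\ell$. Each option $h$ endangers a set $X_h$ of records:

- in a round $r\le n$, put $X_h=\{\lambda_h\}$ and $\rho_h=1/2$;
- in the last round, put $X_h=\{\tau:\tau>\tau(\ell_h)\}$ and $\rho_h=\lambda_h-\tau(\ell_h)-1/2$.

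In both cases $X_h=\{\tau:|\tau-\lambda_h|<\rho_h\}$. Let $\beta_h=\epsilon(\lambda_h^2-\rho_h^2)/T^2\in(0,\epsilon)$.

**The guards.** Let menu $j$ belong to round $r$ and begin with option $i$. It contributes the following guards to round $r$.

- The guard $c_j(b)=o_r(b)+(F+2i)(b-j\delta)$.
- For each option $h$ in the menu, the guard $e_h$ of slope $-1$ that meets $h$ at $b=\beta_h$.
- For each option $h$ in the menu, the guard $a_h$ that meets $h$ at $b=-\epsilon/2$ and meets $o_r$ at $b=j\delta$. These guards are omitted for the first menu of each round.

We assign height $rF$ to $c_j$, and height $\lambda_h$ to $e_h$ and $a_h$.

All cases and all $c_j$ have intercepts in $(0,T/2]$ and slopes in $(0,2T/3]$. Each $a_h$ has negative slope, of magnitude at most $T/\delta=T^3$. Since $T(m+1)\delta\le1/16$ and $\epsilon T^3=1/T$, we obtain the following fact.

> **(H)** On $[-\epsilon,\epsilon]$, every line is within $1/8$ of its height. For every line other than the $a_h$, this holds on all of $[-\epsilon,(m+1)\delta]$.

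**The high court.** Let $f^*$ be $(t,b)=(3T^6,2)$. It satisfies the walls and all case constraints, and it strictly violates the key, the records and the guards. The statuses in the table are therefore correct. The initial precedent is consistent, because $(t,1/2)$ satisfies it for very negative $t$.

### 4.2 Structural Observations

Let $E(b)$ be the maximum of $p(b)$ over the cases brought so far. Once a case has been brought, $E$ is convex and increasing, and $0<E(b)<T+1$ for $-\epsilon<b\le1$. By (H), $E$ coincides on $[-\epsilon,\epsilon]$ with the highest case brought.

Say that a stale point *holds at* position $b$ if its constraint is true at $(E(b),b)$. Stale constraints are strict and are preserved by lowering $t$. Hence a set of stale points is consistent with the non-stale points exactly when its members hold at a common position.

**Observation 1: An option exposes a prescribed set of records.** *Suppose the option $h$ is the highest case brought.*

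1. *The guard $e_h$ holds exactly on $(-\epsilon,\beta_h)$. No record in $X_h$ holds there. The key and all other records hold at positions just below $\beta_h$.*
2. *The guard $a_h$, if it exists, holds exactly on $(-\epsilon,-\epsilon/2)$. No record holds there.*

*Proof.* Both intervals follow from $E\ge h$, with equality on $[-\epsilon,\epsilon]$. The rest of part 2 follows from (1). For part 1,
$$L_\tau(\lambda_h)-\beta_h=\frac{\epsilon}{T^2}\left(\rho_h^2-(\lambda_h-\tau)^2\right).$$
This is positive exactly for $\tau\in X_h$. Its magnitude is at least $\epsilon/(4T^2)$, since $\rho_h$ is half an odd integer. Replacing the argument $\lambda_h$ by $h(\beta_h)$ changes $L_\tau$ by at most $(\epsilon/T)\cdot T\epsilon=\epsilon/T^4$, so the sign is unchanged. The claims about records follow because $b-L_\tau(h(b))$ is continuous and increasing in $b$. The key holds since $\beta_h<1$. ∎

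**Observation 2: A premature case can cost the litigator the key.** *Let menu $j$ belong to round $r$. Let $p$ be either $o_{r+1}$ or an option in an earlier menu of round $r$. If $p$ is brought when all previous cases have height at most $rF$, then $c_j$ holds at some position, but only at positions greater than $3$.*

*Proof.* The slope of $c_j$ is $(r+1)F+2i$, where $i$ is the first option of menu $j$. This exceeds the slope of every case brought by at least 1. All the intercepts lie in $(0,T/2]$, so $c_j$ holds at $b=T$.

On the other hand, $c_j(-\epsilon)<p(-\epsilon)$ by (H), and
$$c_j(3)<o_r(3)+3(F+2k)<o_r(3)+4F=o_{r+1}(3)\le p(3).$$
So $c_j<p$ on $[-\epsilon,3]$. ∎

For a menu $j$ of round $r$, call $j$ *open* if no $c_{j'}$ of round $r$ with $j'>j$ is in force, and no $a_h$ with $h$ in menu $j$ is in force. Let $G_j$ consist of all guards of rounds $r$ and later, except the following guards of round $r$: the $c_{j'}$ with $j'>j$, and the $a_h$ with $h$ in a menu $j'\le j$.

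**Observation 3: An opener makes the court choose a menu.** *Suppose $o_r$ is the highest case brought, where $r\le n+1$. After the court has acted, some menu of round $r$ is open. Also, for every menu $j$ of round $r$, the guards in $G_j$ hold at a common position.*

*Proof.* Take the last menu $j$ of round $r$ whose guard $c_j$ is in force, or the first menu if there is none. If $j$ is the first menu, it has no guards $a_h$, so it is open. Otherwise $c_j$ is in force and holds only where $b>j\delta$. Each $a_h$ of this menu holds only where $b<j\delta$, so it has been removed. Again $j$ is open.

For the second claim, take $b=(j+\frac12)\delta$. By (H), $E(b)=o_r(b)$. The guards $c_{j'}$ of round $r$ with $j'\le j$ exceed $o_r(b)$ by definition. The other guards of types $c$ and $e$ in $G_j$ exceed it by (H). Each $a_h\in G_j$ belongs to a menu $j'>j$ of a round $r'\ge r$, so
$$a_h(b)>a_h(j'\delta)=o_{r'}(j'\delta)>o_r(b).\qquad∎$$

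### 4.3 Strategies for the litigator and the court

The next two lemmas hold for every choice of the last-round parameters $\xi_h\in(0,1)$.

**Lemma 2.** *If $\Phi$ is true, the litigator can force a state in which no guard is in force, exactly one last-round option $h$ has been brought, and both the key and record $\tau(\ell_h)$ are in force.*

*Proof.* For $r=1,\dots,n+1$, the litigator brings $o_r$ and then one option from an open menu. It finishes with $o_{n+2}$. We first show that, however these options are chosen, the key is never removed, and a record is removed only when an option $h$ is brought and the record lies in $X_h$.

Consider a step at which a case $p$ is brought. It is the highest case so far. Let $C$ be the set of guards that the court keeps, and let $J$ be the set of positions at which all of $C$ holds. The set $J$ is nonempty, and it is an open interval because $E$ is convex.

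If $J$ meets $(\epsilon,1)$, then by (1) the key and all records hold at a position in $J$. By minimality, none of them is removed. Otherwise $J\subseteq(1,2T)$ or $J\subseteq(-\epsilon,\epsilon)$.

Suppose $J\subseteq(1,2T)$. Some guard in $C$ fails at $1$ and holds further to the right. Since $E$ is increasing, this guard has positive slope. It is therefore some $c_j$, say of round $r'$. There are two possibilities, and each gives a contradiction.

- No option of round $r'$ has been brought. Then $E(1)<2r'F+1<c_j(1)$, so $c_j$ holds at $1$.
- An option $h$ of round $r'$ has been brought, at this step or earlier. Its menu was open, so $j$ is that menu or an earlier one. Hence the slope of $c_j$ is at most that of $h$. As $c_j(-\epsilon)<h(-\epsilon)$, the guard $c_j$ holds nowhere.

The second argument also shows that every $c_j$ is gone once an option of its round has been decided.

Now suppose $J\subseteq(-\epsilon,\epsilon)$. By (H), guards higher than $p$ hold throughout $(-\epsilon,\epsilon]$, and guards lower than $p$ hold nowhere in that interval. Since $\epsilon\notin J$, some guard in $C$ has the same height as $p$.

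If $p$ were an opener, this guard would be a $c_j$ of the same round, which holds only where $b>j\delta>\epsilon$. So $p$ is an option $h$. Its menu was open, so the guard is not $a_h$ and must be $e_h$. Thus $J=(-\epsilon,\beta_h)$. By Observation 1 and minimality, the court removes neither the key nor a record outside $X_h$. This proves the claim.

We now specify the options. In a universal round, the open menu dictates the value of the variable. In an existential round, the litigator takes the value given by a winning strategy for $\Phi$. It brings the corresponding option if that menu is open, and the dummy otherwise.

The resulting assignment satisfies $\varphi$, and the record of every true literal survives the first $n$ rounds. In the last round, the litigator picks an option $h$ with $\ell_h$ true from an open menu. Its record survives because $\tau(\ell_h)\notin X_h$.

Finally, each $e_h$ and $a_h$ has negative slope and is lower than $o_{n+2}$. Bringing $o_{n+2}$ therefore removes any that remain. ∎

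**Lemma 3.** *If $\Phi$ is false, the court can ensure that at all times at least one of the following holds:*

- **(a)** *some guard is in force;*
- **(b)** *at some step so far, the court kept a guard that held only at positions greater than $3$;*
- **(c)** *no record is in force;*
- **(d)** *some last-round option $h$ has been brought, and no record $\tau\ge\tau(\ell_h)$ is in force.*

*Proof.* Conditions (b), (c) and (d) are permanent once reached. Until then the court maintains (a), passing through two stages for each round $r=1,\dots,n+1$.

*Waiting in round $r$.* All cases brought have height less than $rF$. The court keeps all guards of rounds $r$ and later, which hold at $b=0$ by (H). Further cases of height less than $rF$ leave it in this stage. When $o_r$ is brought, the court commits to a menu $j$:

- in an existential round, to $\{1,2\}$;
- in a universal round, to the value given by a winning strategy for falsifying $\Phi$;
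- in the last round, to a clause that the assignment falsifies.

*Committed to menu $j$.* The court keeps $G_j$, as Observation 3 allows. Cases of height less than $rF$ leave it in this stage. When an option $h$ of menu $j$ is brought, the court keeps $e_h$ and all guards of later rounds. These hold at $b=0$. By Observation 1, the records in $X_h$ are removed.

If $r\le n$, the court reads the value of $z_r$ from $h$ and begins waiting in round $r+1$. The record of the literal made false is now gone. If $r=n+1$, then $\ell_h$ is false, so record $\tau(\ell_h)$ was removed earlier. All larger records lie in $X_h$, and (d) holds.

*Premature cases.* Any case not handled above, in either stage, is of one of two kinds.

- It is an opener $o_{r'+1}$ with $r'\ge r$. The court has been keeping the guard $c_{j'}$ of the first menu of round $r'$. By Observation 2 it can keep that guard again, which gives (b).
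- It is an option $h$ of a round $r'\ge r$, outside any menu to which the court is committed. The court has been keeping either $a_h$ or a guard $c_{j'}$ of a later menu of round $r'$. If the court is committed and $r'=r$, this follows from the definition of $G_j$. Otherwise it has kept all guards of round $r'$, and that round has at least two menus. Keeping $a_h$ gives (c) by Observation 1. Keeping $c_{j'}$ gives (b) by Observation 2. ∎

### 4.4 Optimally selecting cases in the plane

Once the guards are gone, the lower court's rule has a closed form.

**Lemma 4.** *Suppose no guard is in force. Let $\kappa=1$ if the key is in force, and $\kappa=2T$ otherwise. Then the SVM is*
$$t=E(\kappa),\qquad b=\frac{\kappa+L}{2},$$
*where $L$ is the maximum of $-\epsilon$ and the values $L_\tau(t)$ of the records in force.*

The proof is in Appendix A.

*Proof of Theorem 1.* For each last-round option $h$, define $\xi_h$ by the linear equation
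$$\epsilon\,\xi_h=L_{\tau(\ell_h)-1/2}(T+\xi_h).\tag{2}$$
The right side lies in $(0,\epsilon)$ for all $\xi_h\in[0,1]$, so the solution lies in $(0,1)$.

Let $\mathcal D$ be uniform on
$$x^+=\left(-\frac\epsilon2,\ \frac{\epsilon T-1}{2}\right),\qquad x^-=\left(-\frac1{2T-1},\ 0\right),$$
and let $g$ be $(t,b)=(T,(1+\epsilon)/2)$. Then $g$ labels $x^+$ positive and $x^-$ negative. A separator $(t,b)$ has error zero exactly when
$$\text{(A)}\quad 2b-1\ge\epsilon(t-T)\qquad\text{and}\qquad\text{(B)}\quad t>(2T-1)b .$$
Otherwise its error is at least $1/2$. The instance is computable in polynomial time, and every coordinate is a rational number with $O(\log|\Phi|)$ bits.

**Suppose $\Phi$ is true.** In the state given by Lemma 2, Lemma 4 yields $t=E(1)=T+\xi_h$. By (2),
$$2b-1=L\ge L_{\tau(\ell_h)}(t)>\epsilon\xi_h,$$
so (A) holds. By (1), $L<\epsilon$. Hence $(2T-1)b<(T-\frac12)(1+\epsilon)<T<t$, so (B) holds.

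**Suppose $\Phi$ is false.** Let the court play as in Lemma 3. Assume that at some time the SVM $(t,b)$ meets (A) and (B). We rule out the four conditions of that lemma in turn.

*Condition (a).* Since $b>-\epsilon$, (B) gives $t>-1$, and then (A) gives $b>1/3$. At such a position, a guard of negative slope has value less than $T/2<(2T-1)b<t$. The other guards satisfy
$$c_j(b)\le(n+1)F+(n+3)Fb<(4n+6)Fb<(2T-1)b<t .$$
So the SVM violates every guard, and none is in force. In particular, Lemma 4 applies.

*Condition (b).* This condition implies that the key is gone. Lemma 4 then gives $t=E(2T)\le T/2+4T^2/3$ and $b\ge T-\epsilon/2$. But then $(2T-1)b>2T^2-2T>t$, contrary to (B). So the key is in force, (b) fails, and $2b-1=L$.

*Condition (c).* As $L\ge-\epsilon$, (B) gives $t>(T-\frac12)(1-\epsilon)>T-1$. Then (A) gives $L\ge\epsilon(t-T)>-\epsilon$. So $L=L_\tau(t)$ for some record $\tau$ in force.

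*Condition (d).* Under (d), this record has $\tau\le\tau(\ell_h)-1$, and $t=E(1)\ge h(1)=T+\xi_h$. By (2), $L_\tau(T+\xi_h)<\epsilon\xi_h$. The slope of $L_\tau$ is less than $\epsilon$, so $L_\tau(t)<\epsilon(t-T)$, contrary to (A).

This contradicts Lemma 3. Membership in PSPACE was shown in Section 2.2. ∎

**Corollary 5.** *There are planar instances in which the litigator can force error $0$, but against every sequence of cases fixed in advance the court can keep the error at least $1/2$.*

*Proof.* Take any true $\Phi$. Repeating a case has no effect, so consider a sequence of distinct cases. The court plays round 1 as in Lemma 3, except that on $o_1$ it commits to a menu that does not contain the next case. Then either the first or second case is premature, or the sequence ends with guards in force. So (a), (b) or (c) always holds. The proof above shows that each of these excludes error zero, and that part of the proof does not depend on $\Phi$ being false. ∎

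## 5 Strategic litigation in three dimensions

In the planar construction, the final separator depends on the course of play. One more dimension lets us make every successful play end at the same separator.

**Theorem 6.** *For every $d\ge3$, Achievability is PSPACE-complete.*

*Proof.* By padding, it suffices to take $d=3$. Keep the walls, guards and cases of Section 4.1, with third coordinate $0$, and delete the key. Separators now have $w=(t,1,u)$. We make three changes.

- Record $\tau$ becomes the positive point $(-4\epsilon\tau/T^2,\ 2\epsilon\tau^2/T^2,\ 1)$. Its constraint is $b+u>2L_\tau(t)$.
- We add two non-stale walls, $((0,0,-1),+)$ and $((0,-\frac43,\frac13),-)$. Their constraints are $u<b$ and $u+3b<4$.
- We let $g$ have $w_g=(T,1,0)$ and $b=1/2$. For each record, we add its reflection in the boundary of $g$ to the pool. These *mirrors* have third coordinate $1$.

Let $f^*$ have $w=(3T^6,1,0)$ and $b=1/2$. It satisfies all four walls and the old case constraints, and it violates the records and guards. Records lie on the positive side of $g$, so each mirror is its record minus a positive multiple of $w_g$. Hence $f^*$ labels the mirrors negative. The initial precedent is satisfied by $u=0$, $b=1/2$ and very negative $t$.

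**Both strategies carry over.** We need three facts.

1. A separator that satisfies the walls and the new record $\tau$ has $2b>b+u>2L_\tau(t)$, so $(t,b)$ satisfies the planar record. If $t\ge0$, it also has $4-2b>b+u>-\epsilon$, so $b<3$.
2. A planar separator with $b<1$ extends to one that satisfies the new walls and the new version of every record it satisfied. Take $u$ just below $b$.
3. Every planar separator extends to one that satisfies the new walls and all mirrors. Take $u$ very negative.

The proof of Lemma 2 protects records only by exhibiting positions less than $1$ at which they hold. By fact 2, that lemma remains valid, with the key omitted.

In Lemma 3, the sets that the court sets out to keep consist only of guards. By fact 3, it can keep them whichever mirrors are brought, so a mirror never changes its stage. By fact 1, the records that this strategy forced out in the plane are still forced out. So Lemma 3 remains valid. Moreover, by fact 1, condition (b) now implies condition (c).

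**Margins.** Define the *level* of a labeled point $(x,y)$ to be $y(w_g\cdot x+\frac12)$. Direct calculation gives the following.

- Record $\tau$ and its mirror have level $\frac12-2L_\tau(T)\in(0,\frac12)$, which strictly decreases in $\tau$.
- All four walls have level at least $\frac12$.
- Every guard $c$ has negative level, since $c(\frac12)<T$.
- A case with line $p$ and slope $\sigma$ has level $\frac12+(T-p(1))/\sigma$. This is at least $\frac12$ unless $p$ is a last-round option.

If $h$ is option $i$ of the last round, define $\xi_h$ by
$$\frac{\xi_h}{T/2+2i+\xi_h}=2L_{\tau(\ell_h)}(T).$$
The right side lies in $(0,2\epsilon)$, so $\xi_h$ is a rational number in $(0,1)$. With this choice, $h$ has the same level as record $\tau(\ell_h)$.

**Suppose $\Phi$ is true.** The litigator follows Lemma 2 and then brings the mirror of the largest record $\tau$ in force. Since $\tau\ge\tau(\ell_h)$, every point now has level at least that of record $\tau$. In particular $g$ satisfies all points, so nothing is removed. The separator $g$ is the perpendicular bisector of this record and its mirror, and no point is closer to it. Hence the SVM is $g$.

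**Suppose $\Phi$ is false.** Let the court follow Lemma 3, and assume that the SVM equals $g$ at some time. By the optimality conditions for SVM, the two classes have the same minimum level. Also, the convex hulls of their minimum-level points contain a pair of points whose difference is parallel to $w_g$.

Condition (a) is impossible because guards have negative level.

Under (b) or (c), no record remains. The only positive point of minimum level is then $(0,0,-1)$, since the other positive wall has level $\frac12+\epsilon$. Every negative point has nonnegative third coordinate, while $w_g$ has third coordinate zero. So the required pair does not exist.

Under (d), the negative point $h$ has smaller level than every positive point in force. So the two minimum levels differ.

All four conditions fail, which contradicts Lemma 3. ∎

## 6 Extension: Tractable Settings

The dimension in Theorem 1 cannot be lowered. In addition, the hardness in Theorem 6 depends on the presence of stale precedent that agrees with the goal.

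**Theorem 7.**

1. *For $d=1$, Achievability can be decided, and the least error that the litigator can force can be computed, in polynomial time.*
2. *If $g$ satisfies no stale point, Achievability can be decided in polynomial time, even when $d$ is part of the input.*

*Proof.* **Part 1.** By minimality, the set that the court keeps consists of exactly those current points that some separator satisfies. On the line there are linearly many such sets. It also follows that the surviving stale points of each label always form a consecutive block in their original sorted order.

The non-stale points affect consistency and the SVM only through the leftmost and rightmost point of each label. Repeating a case has no effect, so we need not remember which other cases were brought. A state is therefore described by at most eight input points, and the game graph has polynomial size.

For any set of target states, the states from which the litigator can force it are found by the usual backward iteration. Apply this to the states with rule $g$, or to the states with error at most $\alpha$, for each error value $\alpha$ that occurs.

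**Part 2.** Define the level of a labeled point as its signed margin under $g$. Let $S_0$ be the non-stale part of $S_h$. Let $P_\gamma$ be the set of pool cases, labeled by $f^*$, of level at least $\gamma$.

Call $\gamma>0$ *good* if the SVM of $S_0\cup P_\gamma$ is $g$ and has margin $\gamma$. Only levels of input points can be good. We claim that $g$ is achievable exactly when a good value exists and, for the least one $\gamma$, no stale point is consistent with $S_0\cup P_\gamma$. This condition can be checked in polynomial time.

If the condition holds, bringing $P_\gamma$ in any order removes every stale point and induces $g$.

Conversely, consider any play that brings a set $H$ and ends with rule $g$ at margin $\gamma'$. No stale point is then in force, and $H\subseteq P_{\gamma'}$. Adding the rest of $P_{\gamma'}$ would not change the SVM. So $\gamma'$ is good, and $H\subseteq P_\gamma$. If some stale point were consistent with $S_0\cup P_\gamma$, the court could keep it for as long as the litigator stayed within $P_\gamma$. No play against that court would end with $g$. ∎

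Part 2 includes the setting with no stale precedent. There it replaces the $O(|P|^{d+1})$ enumeration of [1] by a test for exact achievability that is also polynomial in $d$.

## 7 Discussion

Without overturning, the outcome of litigation depends only on the set of cases brought, and a few of those cases determine it. With overturning, the surviving precedent also records the course of play. Our construction shows that in the plane this record can hold an arbitrary truth assignment, although the final rule still rests on three support vectors.

Two questions remain. First, we locate the dimension threshold exactly for error minimization, but we do not determine the complexity of exact achievability in the plane. Second, our reductions use the court's freedom to choose among inclusion-minimal removals. A court that removes as few precedents as possible, or that follows a published priority order, defines a different problem. It would be interesting to know whether either rule makes efficient case selection possible again.

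## A Proof of Lemma 4

Since the guards are gone, some case has been brought. Put $t=E(\kappa)$ and $w=(t,1)$. Then $1\le t\le T/2+4T^2/3\le2T^2$. Hence $L\le(\epsilon/T)\,t<1\le\kappa$.

The positive points in force are one wall and the surviving records. The wall has $w\cdot x=\epsilon$, and record $\tau$ has $w\cdot x=-L_\tau(t)$. So every positive point has $w\cdot x\ge-L$, with equality at some point $v$.

The negative points in force are the other wall, the key if it survives, and the cases brought. A case with line $\lambda+\sigma b$ has $w\cdot x=(\lambda-t)/\sigma\le-\kappa$. So every negative point has $w\cdot x\le-\kappa$. Equality holds at $q=(0,-\kappa)$, and at the point $q'=(-1/\sigma,\lambda/\sigma)$ of a case that attains $E(\kappa)$.

The stated separator thus has margin $(\kappa-L)/(2\|w\|)$. To see that this is optimal, use the coordinate $\pi(x)=x_1-tx_2$, which runs perpendicular to $w$. We have
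$$\pi(q)=t\kappa\ge1,\qquad \pi(q')=-\frac{1+t\lambda}{\sigma}<-1,\qquad |\pi(v)|\le\epsilon(1+t)<1 .$$
The second inequality uses $t\ge\sigma$ and $\lambda\ge1$. The third uses the fact that both coordinates of $v$ have magnitude at most $\epsilon$.

So the orthogonal projection of $v$ onto the line through $q$ and $q'$ lies between those two points. The convex hulls of the two classes are therefore at distance at most $(\kappa-L)/\|w\|$, and no separator has a larger margin. The maximum-margin separator is unique, which proves the lemma. ∎
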